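# INFORMATION BUDGETS COMPOSE WITH log log T SHARED BITS: THE WORST-CASE MEMORY COST OF QUANTUM REVERSE DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each step of a quantum diffusion can be reversed with an error bounded by the information it destroys. We ask what the reverse steps must share for these bounds to add over $T$ steps, as they do classically. We consider finite-dimensional forward processes with full-rank priors. The reverse chain may depend on the process and the prior, but not on the input. If the steps share one random seed with $M$ values, the best worst-case ratio of seed-averaged infidelity to information loss is $\Theta(1+\log T/M)$, uniformly in the dimension. When $M/\log T\to\infty$, it tends to $1/2$, the optimal constant for one step. Hence $\log_2\log T+O(1)$ shared bits are necessary and sufficient for a bounded ratio. We also allow a quantum register that starts maximally mixed, provided each step restores both input and register whenever it loses no information. Such a register still needs $\frac16\log_2\log T-O(1)$ qubits. The lower bounds use a constructed forward process, not the depolarizing path.

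## 1 INTRODUCTION

Quantum diffusion models corrupt an ensemble of states through a sequence of channels and then undo the channels one at a time (Zhang et al., 2024; Kwun et al., 2025). Information-calibrated quantum diffusion, or ICQD (Anonymous, 2026), gives each reverse step a budget: the Holevo information $\Delta_t$ lost in the corresponding forward step. A channel that depends only on the average state and the forward step meets this budget.

Such an allocation is useful if errors add as the budgets do. Classically they do, because Bayes inverses compose. The endpoint bound of ICQD instead adds distances, and on an equal-information grid it grows like $\sqrt{T\sum_t\Delta_t}$. The factor $T$ disappears if all reverse steps use the same random real number as their Petz rotation parameter (Junge et al., 2018). The reverse model of ICQD, however, passes nothing between steps except the state. This raises the question of this paper: how much must the steps share for their information budgets to add?

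The worst-case answer is about $\log\log T$ bits, in any dimension. Our contributions are as follows.

- **A chain with a short seed.** For full-rank priors, an explicit chain with $O_\varepsilon(\log T)$ seed values has expected infidelity at most $\frac12+\varepsilon$ times the information lost. This holds on every time interval and for every input.
- **The tradeoff up to constants.** With $M$ seed values, the optimal worst-case constant is $\Theta(1+\log T/M)$.
- **A lower bound for quantum memory.** A maximally mixed register of dimension $M$, used exactly on lossless inputs, leaves a worst-case constant of at least $c\log T/M^6$.

## 2 RELATED WORK

Approximate recoverability goes back to Petz (1986) and Fawzi & Renner (2015). Wilde (2015), Junge et al. (2018) and Sutter et al. (2017) bound the error of rotated Petz maps by the loss of relative entropy. Maps with a common rotation compose, so the theorem of Junge et al. gives the constant $1/2$ with a continuous seed. This is the closest earlier result. Rounding that seed directly needs a precision that depends on the spectra of the priors.

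Li & Winter (2018) asked whether recovery maps can respect composition. We measure how much shared information makes the guarantees compose. Our analytic family is the one underlying these works and Faulkner et al. (2022). Yang (2026) studies exact forms of the data-processing deficit, and bounds at a fixed rotation whose constants depend on spectral data.

In quantum diffusion, Liu et al. (2025) and Bompais et al. (2026) reverse trajectories with controls that depend on a tracked classical description of the state. Qian & Qian (2026) construct schedules for such state-resolved records. Our chains observe nothing about the input.

Three ideas are borrowed. The occasional forward step in our chain is modeled on the corrector steps of Song et al. (2021). Our comparison of contractions is a form of the order relation of Shmul'yan (1980). The lower bound uses the coherence reservoir of Åberg (2014).

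## 3 CALIBRATED REVERSE CHAINS

A *forward process* consists of finite-dimensional channels $\mathcal N_1,\dots,\mathcal N_T$ and priors $\sigma_t=\mathcal N_t(\sigma_{t-1})$, all of full rank. For a state $\rho_s$ at time $s$, let $\rho_t=\mathcal N_t\cdots\mathcal N_{s+1}(\rho_s)$ and

$$\Delta_{s,t}=D(\rho_s\|\sigma_s)-D(\rho_t\|\sigma_t).$$

Averaged over an ensemble with mean $\sigma_s$, this is the loss of Holevo information. Logarithms are natural, and $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$.

A *chain with $M$ seed values* consists of reverse channels $\mathcal R_t^J$, where the seed $J$ takes at most $M$ values and is drawn once. The chain may depend on the entire process and its priors, but not on the input. Fresh randomness within a step is free. The chain is *$C$-calibrated* if, for all $s<t$ and all $\rho_s$,

$$\mathbb E_J\big[1-F\big(\rho_s,\mathcal R^J_{s+1}\cdots\mathcal R^J_t(\rho_t)\big)\big]\le C\,\Delta_{s,t}.\tag{1}$$

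Let $C(T,M)$ be the infimum of the $C$ for which every $T$-step process has such a chain.

**Theorem 1 (Seed–accuracy tradeoff).** *There are absolute constants $c,c'>0$ such that, for all $T\ge2$ and $M\ge1$,*

$$c\Big(1+\frac{\log T}{M}\Big)\le C(T,M)\le c'\Big(1+\frac{\log T}{M}\Big).$$

*Moreover, $C(T,M)\ge\frac12$, and $C(T,M)\to\frac12$ whenever $M/\log T\to\infty$.*

The next two sections give the two directions. All proofs are in Appendix A.

## 4 A CHAIN WITH A SHORT SEED

Fix a step $\mathcal N$ with priors $\sigma$ and $\sigma'=\mathcal N(\sigma)$. For real $u$, define the rotated Petz channel and the rotated forward channel by

$$\mathcal P_y(X)=\sigma^{\frac12+iu}\mathcal N^\dagger\big(\sigma'^{-\frac12-iu}X\sigma'^{-\frac12+iu}\big)\sigma^{\frac12-iu},\qquad y=\tanh\pi u,$$

$$\mathcal F_y(X)=\sigma'^{\,iu}\mathcal N\big(\sigma^{-iu}X\sigma^{iu}\big)\sigma'^{-iu},\qquad y=\coth\pi u.$$

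Backward maps thus occupy $|y|<1$, and forward maps occupy $|y|>1$. Writing $y=\tan(\varphi/2)$ turns these sets into two half circles. Densities below are relative to the uniform measure $d\lambda=dy/(\pi(1+y^2))$ on the circle.

Fix $\beta\in(0,\frac12]$ and set

$$h=\min\{1,1/(\beta M)\},\qquad \eta=h/T^2,\qquad L=\log(e/\eta),\qquad\gamma=c_\beta/L,$$

where $c_\beta>0$ is small and depends only on $\beta$. We use two kinds of densities.

- Let $p_{\rm b}$ and $p_{\rm f}$ be the probability densities proportional to $\min\{1,\operatorname{dist}(\varphi,\pm\pi/2)/\eta\}$ on the backward and forward half circles, respectively.
- Let $y_1,\dots,y_M$ be the midpoints of $M$ equal cells of $[-1+\beta,1-\beta]$. Let $q_j(y)=h(1+y^2)/((y-y_j)^2+h^2)$ be the Cauchy density with center $y_j$ and width $h$. Let $\phi$ be the piecewise linear cutoff that equals $1$ on $|y|\le1-\beta/2$ and $0$ on $|y|\ge1$. Put $p_j=\phi\,(q_j+s_j)$, with the constant $s_j\ge0$ chosen to make $p_j$ a probability density.

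**The chain.** Draw $J$ uniformly from $\{1,\dots,M\}$. At each step, use fresh independent randomness to apply

1. $\mathcal P_y$ with $y\sim p_J$, with probability $1-\gamma$;
2. $\mathcal P_y$ with $y\sim p_{\rm b}$, with probability $\gamma/2$;
3. $\mathcal P_{y''}\mathcal F_{y'}\mathcal P_y$ with $y,y''\sim p_{\rm b}$ and $y'\sim p_{\rm f}$, with probability $\gamma/2$.

**Theorem 2 (Calibration with a short seed).** *For every forward process with $T\ge2$, this chain satisfies (1) with*

$$C=e^{\max\{\beta,1/M\}}\,\frac{(1+\beta)^3}{2(1-\beta)}\left(1+K_\beta\sqrt{\frac{\log(TM)}{M}}\right)^2,$$

*where $K_\beta$ depends only on $\beta$. The bound also holds when the fidelity is evaluated for each realization of the fresh randomness before averaging.*

Cauchy noise around $y_J$ evaluates an analytic function at the interior point $y_J+ih$, and interior values compose across steps. A fraction of order $h$ of that noise falls on the forward half circle, where no reverse channel is available. Options 2 and 3 damp the error caused by removing this fraction, and they perturb the chain by order $\gamma L$. The ratio stays bounded when $h\lesssim\gamma\lesssim1/L$, that is, when $M\gtrsim\log T$.

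For an ensemble $\{p_x,\rho_x\}$ with mean $\sigma_0$, let $\mu_t$ be the law of $\rho_{x,t}$ and $\chi_t$ its Holevo information. Let $W_{1,\rm tr}$ be the Wasserstein distance with trace-distance cost.

**Corollary 3 (Endpoint bound).** *Run the chain of Theorem 2 from a law $\nu_T$, and let $\nu_0$ be the law of its output. Then*

$$W_{1,\rm tr}(\mu_0,\nu_0)\le W_{1,\rm tr}(\mu_T,\nu_T)+\sqrt{2C(\chi_0-\chi_T)}.$$

With $O_\varepsilon(\log T)$ seed values, the last term is at most $\sqrt{(1+\varepsilon)(\chi_0-\chi_T)}$. Refining the schedule then carries no penalty.

The proof of Theorem 2 also allows each step its own full-rank prior with full-rank image, provided $\Delta_{s,t}$ is replaced by the sum of the one-step losses. For example, suppose $\mathcal N_t$ acts inside a region $S$ and the prior is $\rho^S_{t-1}\otimes\rho^{S^c}_{t-1}$. The reverse step then acts inside $S$, and its loss is the decrease of $I(S{:}S^c)$.

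## 5 MEMORY IS NECESSARY

A seed is a static memory. We now let every reverse channel act jointly on the system and an $M$-dimensional quantum register. The register starts in $\mu=\mathbb I/M$ and is discarded at the end. Call such a chain *exact* if

$$\mathcal R_t\big(\mathcal N_t(\rho)\otimes\mu\big)=\rho\otimes\mu\quad\text{whenever }\Delta_{t-1,t}(\rho)=0.$$

Every calibrated chain with a uniform seed is an exact chain of this kind.

**Theorem 4 (Memory lower bound).** *There is an absolute constant $c>0$ with the following property. For all $T\ge2$ and $M\ge1$, there is a forward process such that every exact chain with an $M$-dimensional register fails on some equiprobable two-state ensemble with mean $\sigma_0$. Precisely, both members $\rho_0$ of that ensemble satisfy*

$$1-F\big(\rho_0,\operatorname{Tr}_{\rm reg}\mathcal R_1\cdots\mathcal R_T(\rho_T\otimes\mu)\big)>c\,\frac{\log T}{M^6}\,\Delta_{0,T}.$$

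The process alternates one lossy channel with unitaries selected by a program register. Exactness prevents the reverse chain from reading the program. The program can therefore steer the accumulated error into any of about $\log T$ scales, so the chain must damp all of them. Positivity of a harmonic function limits the total damping available.

## 6 DISCUSSION AND CONCLUSION

Information decrements can serve as an additive budget for quantum reverse diffusion, with asymptotically the same constant as for one step. In the worst case this requires coordination between steps, but only about $\log\log T$ bits of it.

The results have the following limits.

- They concern the infidelity $1-F$. This controls the clipped loss of ICQD up to a factor depending on the clipping level, but not the unclipped logarithmic loss.
- The upper bounds are informative when the total loss on the interval is small. They make no claim about circuit cost.
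- The lower bounds concern chains that know an ensemble only through its mean. They do not show that global depolarization needs memory.
- For quantum registers, the exponent of $M$ is determined only between $1$ and $6$.

## REFERENCES

J. Åberg. Catalytic coherence. *Phys. Rev. Lett.*, 113:150402, 2014.

Anonymous. Information-calibrated quantum diffusion: Linking forward information loss to reverse recoverability. Submitted to ICLR 2027, 2026.

M. Bompais, M. Guţă, and J. P. Garrahan. Generating quantum ensembles via reverse-time quantum diffusions. arXiv:2606.03848, 2026.

T. Faulkner, S. Hollands, B. Swingle, and Y. Wang. Approximate recovery and relative entropy I. *Commun. Math. Phys.*, 389, 2022.

O. Fawzi and R. Renner. Quantum conditional mutual information and approximate Markov chains. *Commun. Math. Phys.*, 340:575–611, 2015.

M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. *Ann. Henri Poincaré*, 19:2955–2978, 2018.

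G. Kwun, B. Zhang, and Q. Zhuang. Mixed-state quantum denoising diffusion probabilistic model. *Phys. Rev. A*, 111:032610, 2025.

K. Li and A. Winter. Squashed entanglement, k-extendibility, quantum Markov chains, and recovery maps. *Found. Phys.*, 48, 2018.

E. H. Lieb and M. B. Ruskai. Some operator inequalities of the Schwarz type. *Adv. Math.*, 12, 1974.

X. Liu, J. Zhuang, W. Hou, and Y.-Z. You. Measurement-based quantum diffusion models. arXiv:2508.08799, 2025.

D. Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. *Commun. Math. Phys.*, 105:123–131, 1986.

Q. Qian and Y. Qian. Channel-constrained information scheduling for quantum diffusion. arXiv:2609.26273, 2026.

Yu. L. Shmul'yan. Generalized fractional-linear transformations of operator balls. *Siberian Math. J.*, 21, 1980.

Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

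D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Commun. Math. Phys.*, 352:37–58, 2017.

M. M. Wilde. Recoverability in quantum information theory. *Proc. R. Soc. A*, 471:20150338, 2015.

T.-H. Yang. Quantum data processing equality. arXiv:2609.33815, 2026.

B. Zhang, P. Xu, X. Chen, and Q. Zhuang. Generative quantum machine learning via denoising diffusion probabilistic models. *Phys. Rev. Lett.*, 132:100602, 2024.

## A PROOFS OF MAIN RESULTS

Operators are treated as vectors with inner product $\langle a,b\rangle=\operatorname{Tr}a^*b$. In A.1–A.3, constants in $\lesssim$ depend only on $\beta$. From A.4 on, they are absolute.

### A.1 AN ANALYTIC FAMILY OF CONTRACTIONS

We treat the interval $(0,T]$ and write $\Delta=\Delta_{0,T}$. The argument for a shorter interval is identical. By continuity, we may assume that $\rho_0$, and hence every $\rho_t$, has full rank.

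Put $\Omega_t=\rho_t^{1/2}$. For a chain of contractions $X=(X_1,\dots,X_T)$, define

$$\mathcal E(X)=1-\operatorname{Re}\langle\Omega_0,X_1\cdots X_T\Omega_T\rangle\ge0.$$

For one step, with input $\rho$ and output $\rho'$, let

$$A(\zeta)\,b=\sigma^\zeta\,\mathcal N^\dagger\big(\sigma'^{-\zeta}\,b\,\rho'^{\,\zeta-1/2}\big)\,\rho^{1/2-\zeta}.$$

This function is entire, and it is bounded on the strip $0\le\operatorname{Re}\zeta\le\frac12$. The map $w=i\cot\pi\zeta$ sends the open strip onto the upper half-plane. It sends $\frac12+iu$ to $\tanh\pi u$ and $iu$ to $\coth\pi u$. Write $A_w=A(\zeta)$, suppressing the step index.

**Lemma 5.**

*(i) Suppose $\xi\xi^*\le\tau$. If $|y|<1$, then $(A_y\xi)(A_y\xi)^*\le\mathcal P_y(\tau)$. If $|y|>1$, then $(A_y^*\xi)(A_y^*\xi)^*\le\mathcal F_y(\tau)$. Every $A_w$ is a contraction.*

*(ii) For the chain using $A_w$ at every step, $\int_{\mathbb R}\mathcal E(A_y)\,dy=\Delta$ and $\mathcal E(A_{iv})\le\Delta/(\pi v)$ for $v>0$. The same holds for a single step with its own loss.*

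*Proof.* (i) The first inequality is the Schwarz inequality $\mathcal N^\dagger(a)\mathcal N^\dagger(a)^*\le\mathcal N^\dagger(aa^*)$. For the second, compute

$$A(iu)^*\xi=\sigma'^{\,iu}\,\mathcal N\big(\sigma^{-iu}\xi\rho^{1/2+iu}\big)\,\rho'^{-1/2-iu}.$$

Then apply $\mathcal N(ab^*)\mathcal N(bb^*)^{-1}\mathcal N(ba^*)\le\mathcal N(aa^*)$ (Lieb & Ruskai, 1974). Taking traces with $\tau=\xi\xi^*$ shows that the boundary values are contractions. Interior values are their Poisson averages.

(ii) At step $t$ we have $A(0)\Omega_t=\Omega_{t-1}$, $A(0)^*\Omega_{t-1}=\Omega_t$ and $\langle\Omega_{t-1},A'(0)\Omega_t\rangle=-\Delta_{t-1,t}$. The point $w=iv$ corresponds to $\zeta\sim1/(\pi v)$, so the product rule gives $\pi v\,\mathcal E(A_{iv})\to\Delta$ as $v\to\infty$. By the Poisson formula,

$$\pi v\,\mathcal E(A_{iv})=\int\frac{v^2}{v^2+y^2}\,\mathcal E(A_y)\,dy.$$

Monotone convergence proves both claims. □

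For a density $p$, write $A[p]=\int p\,A_y\,d\lambda$. Define

$$P=A[p_{\rm b}],\qquad B=A[p_{\rm f}],\qquad Z=\tfrac12(P+PB^*P),\qquad X^j=(1-\gamma)A[p_j]+\gamma Z.$$

If $\xi\xi^*\le\tau$, then $\xi=\tau^{1/2}W$ for a contraction $W$, so $F(\rho,\tau)\ge\operatorname{Re}\langle\rho^{1/2},\xi\rangle$. Apply Lemma 5(i) along each realization of the chain, starting from $\xi=\Omega_T$. The fresh draws are independent, so

$$\mathbb E[1-F]\le\mathbb E_J\,\mathcal E(X^J).\tag{2}$$

### A.2 COMPARING CHAINS

For a contraction $X$ and a pair $x=(a,b)$, define a seminorm by

$$\begin{aligned}|x|_X^2&=\|a\|^2+\|b\|^2-2\operatorname{Re}\langle a,Xb\rangle\\&=\|a-Xb\|^2+\|b\|^2-\|Xb\|^2\\&=\|b-X^*a\|^2+\|a\|^2-\|X^*a\|^2.\end{aligned}$$

Its square is affine in $X$. Since $|a,c|^2_{XY}=|a,Yc|_X^2+\|c\|^2-\|Yc\|^2$, Minkowski's inequality gives

$$|a,c|_{XY}\le|a,b|_X+|b,c|_Y.\tag{3}$$

We also write $|x|_*^2=\int|x|^2_{A_y}\,d\lambda$.

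Given chains $X$ and $Y$, put $a_t=X_t^*\cdots X_1^*\Omega_0$ and $b_t=Y_{t+1}\cdots Y_T\Omega_T$. Let $x_t=(a_{t-1},a_t)$ and $x_t'=(b_{t-1},b_t)$. Telescoping gives

$$\sum_t|x_t|_{X_t}^2=1-\|a_T\|^2\le2\mathcal E(X),\qquad\sum_t|x'_t|_{Y_t}^2\le2\mathcal E(Y),\tag{4}$$

$$|\mathcal E(X)-\mathcal E(Y)|\le\sum_t\big|\langle a_{t-1},(X_t-Y_t)b_t\rangle\big|.\tag{5}$$

**Lemma 6.** *Let $p,q$ be probability densities. Suppose $\nu=p-q$ is bounded by $s$ and is $(s/\eta')$-Lipschitz on the circle, with $\eta'\le1$. Then for all $x=(a,b)$ and $x'=(a',b')$,*

$$\big|\langle a,(A[p]-A[q])b'\rangle\big|\lesssim s\log(e/\eta')\,|x|_*|x'|_*.$$

*Proof.* Write $\nu=\nu_++\overline{\nu_+}$, with $\nu_+$ analytic in the disc and of mean zero. The conjugate-function integral gives

$$\|\nu_+\|_\infty\lesssim s+\int_0^\pi\frac{\min\{s,s\varphi/\eta'\}}{\varphi}\,d\varphi\lesssim s\log(e/\eta').$$

By analyticity, $\overline{\nu_+}$ integrates to zero against constants and against $A_y^*$. Similarly, $\nu_+$ integrates to zero against $A_y$. Hence

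$$\langle a,(A[p]-A[q])b'\rangle=-\int\overline{\nu_+}\,\big[\langle a,a'\rangle+\langle b,b'\rangle-\langle a,A_yb'\rangle-\langle b,A_y^*a'\rangle\big]\,d\lambda.$$

The bracket is the positive form associated with $|\cdot|_{A_y}$. Apply Cauchy–Schwarz twice. □

**Lemma 7.** *Let $v=1/\beta$. For all $x=(a,b)$ and $x'=(a',b')$,*

$$|x|_P+|x|_B\lesssim|x|_Z\lesssim|x|_*,\qquad\big|\langle a,(Z-A_{iv})b'\rangle\big|\lesssim L\,|x|_*|x'|_*.$$

*Proof.* Put $b_1=Pb$ and $b_2=B^*b_1$. Then

$$2|x|_Z^2=|x|_P^2+|a,b_2|_P^2+|b_1,b_2|_B^2+|b_1,b|_P^2.$$

We have $\|a-b_1\|\le|x|_P$ and $\|b-b_2\|\le|x|_P+|a,b_2|_P$. Therefore

$$|x|_B\le|b_1,b_2|_B+\|a-b_1\|+\|b-b_2\|\lesssim|x|_Z.$$

The bound $|x|_Z\lesssim|x|_*$ follows from (3) and $p_{\rm b},p_{\rm f}\le3$.

For the last claim, decompose

$$Z-A_{iv}=(P-A_{iv})+\tfrac12P(B-P)^*P-\tfrac12P(1-P^*P).$$

The Poisson density at $iv$ is smooth, with bounds depending only on $\beta$. Lemma 6 with $\eta'=\eta$ therefore handles the first term. It bounds the second by a multiple of $L\,|Pb',b'|_*\,|a,P^*a|_*$. This suffices because $\|a'-Pb'\|\lesssim|x'|_*$ and $\|b-P^*a\|\lesssim|x|_*$. Cauchy–Schwarz for the positive operator $1-P^*P$ bounds the third by $|a,P^*a|_P|x'|_P\le|x|_P|x'|_P$. □

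### A.3 PROOFS OF THEOREM 2 AND COROLLARY 3

Consider the auxiliary chains $Y(w)=(1-\gamma)A_w+\gamma Z$. They need not be physical. The function $g(w)=\mathcal E(Y(w))$ is bounded, nonnegative and harmonic on the upper half-plane. We take $c_\beta\le\frac12$ and $v=1/\beta$.

**Step 1: one interior point.** The Poisson density at $iv$ is at least $1/v$. Thus the seminorms of both $Y(iv)$ and $A_{iv}$ dominate a multiple of $|\cdot|_*$. By (4), (5) and Lemma 7,

$$|g(iv)-\mathcal E(A_{iv})|\lesssim\gamma L\sqrt{g(iv)\,\mathcal E(A_{iv})}.$$

For small enough $c_\beta$, Lemma 5(ii) now gives $g(iv)\le(1+\beta)^2\Delta/(\pi v)$.

**Step 2: averaging over the seed.** The Poisson formula on the line $\operatorname{Im}w=h$ gives

$$\int_{-1}^1g(y+ih)\,dy\le\pi\Big(v-h+\frac1{v-h}\Big)g(iv)\le(1+\beta)^3\Delta.$$

Harnack's inequality $|\nabla g|\le g/\operatorname{Im}w$ compares each $w_j=y_j+ih$ with the points above its cell. Hence

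$$\mathbb E_J\,g(w_J)\le\bar g:=e^{\max\{\beta,1/M\}}\frac{(1+\beta)^3}{2(1-\beta)}\,\Delta.\tag{6}$$

**Step 3: returning to the physical chain.** Fix $j$, and compare $X=X^j$ with $Y=Y(w_j)$. Note that $A_{w_j}=A[q_j]$.

The support of $1-\phi$ is at distance at least $\beta/2$ from $y_j$. On it, $q_j$ and its derivative in $\varphi$ are $O(h)$. Thus $s_j\lesssim h$, and $p_j-q_j=s_j\phi-(1-\phi)q_j$ has supremum and Lipschitz constant $O(h)$. Lemma 6 and (5) give

$$|\mathcal E(X)-\mathcal E(Y)|\lesssim h\Big(\sum_t|x_t|_*^2\Big)^{1/2}\Big(\sum_t|x'_t|_*^2\Big)^{1/2}.\tag{7}$$

Since $q_j\gtrsim h$ everywhere, (4) gives $\sum_t|x_t'|_*^2\lesssim\mathcal E(Y)/h$.

Let $I$ be the $\eta$-neighborhood of $\pm\pi/2$ on the circle. Outside $I$ we have $p_{\rm b}+p_{\rm f}\ge1$. Lemma 7 and (4) therefore give

$$\sum_t|x_t|_*^2\lesssim\frac{\mathcal E(X)}\gamma+\sum_t\int_I|x_t|_{A_y}^2\,d\lambda.$$

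Let $o_t=(\Omega_{t-1},\Omega_t)$. Lemma 5(ii) gives $|o_t|_*^2\lesssim\Delta_{t-1,t}$. Since $p_j\lesssim1/h$, it follows that $|o_t|^2_{X_t}\lesssim\Delta_{t-1,t}/h$. By (3), $\|a_t-\Omega_t\|^2\lesssim T\Delta/h$ for all $t$. Writing $x_t=o_t+(x_t-o_t)$ and using $\lambda(I)\le\eta$, we obtain

$$\sum_t\int_I|x_t|^2_{A_y}\,d\lambda\lesssim\Delta+\eta T^2\Delta/h\lesssim\Delta.$$

So (7) becomes

$$|\mathcal E(X)-\mathcal E(Y)|\lesssim\sqrt{hL}\,\sqrt{(\mathcal E(X)+\Delta)\,\mathcal E(Y)}.$$

Average over $j$, and put $\bar e=\mathbb E_J\mathcal E(X^J)$. By Cauchy–Schwarz, (6) and $\Delta\le2\bar g$,

$$\bar e-\bar g\lesssim\sqrt{hL}\,\sqrt{\bar g}\,\big(\sqrt{\bar e}+\sqrt{\bar g}\big).$$

Hence $\sqrt{\bar e}\le(1+O(\sqrt{hL}))\sqrt{\bar g}$. Finally, $hL\lesssim\log(TM)/M$, and (2) proves Theorem 2. □

For Corollary 3, couple runs from $\mu_T$ and $\nu_T$ through the same seed and fresh draws. Trace distance contracts under each realized channel, which gives the first term. Couple the run from $\mu_T$ to $\mu_0$ through the label. The bound $\frac12\|\rho-\tau\|_1\le\sqrt{2(1-F(\rho,\tau))}$ and Jensen's inequality give the second term. □

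### A.4 THE HARD FORWARD PROCESS

Put

$$d=M^2,\qquad r=\lfloor T/2\rfloor,\qquad\Theta=\frac{\log r}{5\pi d^2},\qquad\varepsilon=e^{-\pi\Theta}.$$

If $\Theta<512d$, then $\log T/M^6$ is bounded. In that case it suffices to discard a qubit with prior $\mathbb I/2$. Exactness forces the output $\mathbb I/2$, and for inputs near $\mathbb I/2$ the ratio of infidelity to loss tends to $1/4$.

Assume from now on that $\Theta\ge512d$. We use $2r$ steps, followed by an identity step if $T$ is odd.

**A symbol.** Define

$$\kappa(\zeta)=\lim_{N\to\infty}\prod_{|j|\le N}\tan\big(\pi(\zeta-\tfrac14-ij\Theta)\big).$$

The factors $j$ and $-j$ have a product that tends to $1$ exponentially. So $\kappa$ is analytic on $-\frac14<\operatorname{Re}\zeta<\frac34$. It has modulus at most $1$ on the strip $0\le\operatorname{Re}\zeta\le\frac12$, modulus $1$ on its boundary, and a zero at $\frac14$.

Also $\kappa(\zeta+i\Theta)=-\kappa(\zeta)$. Hence $\kappa(\zeta)=\sum_lc_le^{l\delta\zeta}$ with $\delta=\pi/\Theta$, and the coefficients $c_l$ decay exponentially. Differentiating the product gives

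$$\ell(u):=-\frac{\kappa'(iu)}{\kappa(iu)}=\sum_j\frac{2\pi}{\cosh2\pi(u-j\Theta)}\lesssim e^{-2\pi u}\qquad(0\le u\le\Theta/2).$$

**The lossy channel.** For a large integer $m$, let $\mathfrak h$ have basis $|j\rangle$ with $m\le j<4m$, and let $Q=\mathbb C|0\rangle\oplus\mathfrak h$. Put $H|j\rangle=j\delta|j\rangle$ and $\sigma_Q\propto e^{-H}$.

Call an operator $G$ *admissible* if $G(\zeta)=e^{\zeta H}Ge^{-\zeta H}$ is a contraction on the closed strip. By the three-lines theorem, it is enough to check $\zeta=0$ and $\zeta=\frac12$.

Define $K$ on $\mathfrak h$ by $K_{jj'}=c_{j-j'}$. Then $K(\zeta)$ is a compression of the convolution on $\ell^2(\mathbb Z)$ with symbol $u\mapsto\kappa(\zeta+iu)$. So $K$ is admissible. Put

$$\psi=m^{-1/2}\sum_{2m\le j<3m}|j\rangle,\qquad\psi_u=e^{-iuH}\psi.$$

As $m\to\infty$ with $\Theta$ fixed,

$$\|K(\tfrac14)\psi\|\to0,\qquad\langle\psi_u,(H+s)\psi_u\rangle-\langle K\psi_u,(H+s)K\psi_u\rangle\to\ell(u),\tag{8}$$

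uniformly in $u$ and in $0\le s\le m^3$.

To see this, note that the Fourier density of $\psi_u$ is a Fejér kernel centered at $u$. The first limit then follows from $\kappa(\frac14)=0$. For the second, the untruncated convolution $\tilde K$ is unitary, and $H-\tilde K^*H\tilde K$ has symbol $\ell$. Replacing $\tilde K\psi_u$ by $K\psi_u$ causes an error exponentially small in $m$, even with polynomial weights.

Let $K_0=1\oplus K$. Admissibility gives $\sigma_Q-K_0\sigma_QK_0^*\ge0$. Let $\varpi$ be this operator normalized to a state, or any state if it vanishes. The channel

$$\mathcal L(X)=K_0XK_0^*+\operatorname{Tr}[(1-K_0^*K_0)X]\,\varpi$$

fixes both $\sigma_Q$ and $|0\rangle\langle0|$.

**Ancillas.** Add a ladder with levels $0\le\nu\le m^2+8m$ of energy $\nu\delta$. Add also a zero-energy multiplicity space with basis $|0\rangle,\dots,|n\rangle$, where $n$ is chosen below. Let $\hat H$ be the total energy, and let $o=|0,0,0\rangle$.

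A *program* is a tuple $(U_1,\dots,U_r)$ of unitaries that commute with $\hat H$ and fix $o$. A final register is indexed by a finite set $\mathcal C$ of programs, also chosen below.

The prior is $\sigma\propto e^{-\hat H}\otimes\mathbb I_{\mathcal C}$. Step $2k-1$ applies $U_k$, controlled on the program. Step $2k$ applies $\mathcal L$ to $Q$. Every step fixes $\sigma$.

**The form of an exact chain.** Suppose a channel $\mathcal R$ on two systems satisfies $\operatorname{Tr}_1\mathcal R(\omega\otimes\tau)=\tau$ for all $\tau$ and one full-rank $\omega$. Then $\mathcal R$ acts only on the first system. Indeed, the blocks of its Kraus operators give Kraus operators of the identity channel, and those are scalars.

By this fact and exactness, an odd reverse step is the inverse unitary times a unital channel on the memory. The states $\sigma_Q\otimes\tau$ are lossless for even steps, so an even reverse step acts only on $Q$ and the memory. We absorb each unital memory channel into the even reverse step that precedes it.

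The resulting channel fixes $\sigma_Q\otimes\mu$ and $|0\rangle\langle0|\otimes\mu$, hence also $e^{-H}|_{\mathfrak h}\otimes\mu$. Its Kraus operators are therefore block diagonal, of the form $V_\alpha\oplus G_\alpha$. With $\tilde G_\alpha=e^{H/2}G_\alpha e^{-H/2}$, each of the sums

$$\sum_\alpha V_\alpha^*V_\alpha,\qquad\sum_\alpha V_\alpha V_\alpha^*,\qquad\sum_\alpha G_\alpha^*G_\alpha,\qquad\sum_\alpha\tilde G_\alpha\tilde G_\alpha^*$$

equals the identity.

Let $\mathfrak m$ be the $d$-dimensional Hilbert space of operators on the memory, with unit vector $e=\mathbb I/\sqrt M$. For round $k$, define

$$V_k(a)=\sum_\alpha V_\alpha aV_\alpha^*\ \text{ on }\mathfrak m,\qquad G_k(a)=\sum_\alpha G_\alpha aV_\alpha^*\ \text{ on }\mathfrak h\otimes\mathfrak m.$$

Cauchy–Schwarz and the four identities give

$$G_k\text{ is admissible},\qquad\|V_k\|\le1,\qquad V_ke=V_k^*e=e.\tag{9}$$

**Reduction to vectors.** Take a program $\mathsf c$, and a vector $\xi$ supported on positive energies. Consider the inputs

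$$\rho_\pm=\sigma\pm s\big(|\xi\rangle\langle o|+|o\rangle\langle\xi|\big)\otimes|\mathsf c\rangle\langle\mathsf c|.$$

The forward process preserves this form and sends $\xi$ to $\xi'=K_0U_r\cdots K_0U_1\xi$. The output of the reverse chain also has this form, with vector

$$\hat\xi=(1\otimes\langle e|)\,U_1^*(V_1\oplus G_1)\cdots U_r^*(V_r\oplus G_r)\,(\xi'\otimes e).$$

We use the standard second-order expansions in an eigenbasis of $\sigma$, with eigenvalues $p_i$:

$$D(\sigma+sX\|\sigma)=\frac{s^2}2\sum_{ij}|X_{ij}|^2\frac{\log p_i-\log p_j}{p_i-p_j}+O(s^3),$$

$$1-F(\sigma+sX,\sigma+sX')=\frac{s^2}4\sum_{ij}\frac{|X_{ij}-X'_{ij}|^2}{p_i+p_j}+O(s^3).$$

Let $p_0$ be the largest eigenvalue of $\sigma$. On positive energies, put $\Gamma=\hat H/(1-e^{-\hat H})$ and $\operatorname{Loss}(\xi)=\langle\xi,\Gamma\xi\rangle-\langle\xi',\Gamma\xi'\rangle$. The expansions give

$$\Delta_{0,T}=\frac{s^2}{p_0}\operatorname{Loss}(\xi)+O(s^3),\qquad1-F\ge\frac{s^2}{4p_0}\|\xi-\hat\xi\|^2+O(s^3).\tag{10}$$

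### A.5 A SEMIDEFINITE PROGRAM

Fix a tuple $(G_k,V_k)_{k\le r}$ satisfying (9). Let $\mathcal U$ be a finite grid in $[0,\Theta/2]$, and put

$$f_{k,u}=e^{\pi u}(1-G_kK)(\psi_u\otimes e).$$

Let $S$ be the infimum of $\langle e,W_0e\rangle$ over Hermitian operators $W_0,\dots,W_r$ on $\mathfrak m$ satisfying

$$W_r\ge0,\qquad W_{k-1}\ge V_kW_kV_k^*,\qquad W_{k-1}-G_kW_kG_k^*\ge f_{k,u}f_{k,u}^*\quad(u\in\mathcal U).\tag{11}$$

Tensor factors of the identity are suppressed.

**Lemma 8.** *If $m$ is large and $\mathcal U$ is fine enough, independently of the tuple, then $S\ge\Theta/(512d)$.*

*Proof.* Take a feasible point and add the identity to every $W_k$. By (9), the point stays feasible. Now $W_k\ge1$ and $\langle e,W_ke\rangle\le a:=\langle e,W_0e\rangle$ for all $k$. It suffices to show $a\ge\Theta/(256d)$, so we may assume $a\le\Theta\le1/\varepsilon$.

*Closing a loop.* Let $R=\varepsilon^{-3}$. The $r+1$ matrices $\min\{W_k,R\}$ lie in an operator-norm ball of radius $R$ in real dimension $d^2$. Since $(1+2R/\varepsilon)^{d^2}\le\varepsilon^{-5d^2}=r$, two of them are within $\varepsilon$ of each other. Call their indices $k<k'$.

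Put $W=W_k$, and let $\Pi$ be its spectral projection onto $[1,R]$. Then

$$\Pi W\Pi\le(1+\varepsilon)W_{k'},\qquad\|e-\Pi e\|^2\le a/R\le\varepsilon^2.$$

Define

$$G=G_{k+1}V_{k+2}\cdots V_{k'},\qquad N=\frac{G(K\otimes\Pi)}{1+\varepsilon},\qquad f=f_{k+1,u}.$$

By (11), $W-GW_{k'}G^*\ge ff^*$. Consequently,

$$W-NWN^*\ge W-\frac{GW_{k'}G^*}{1+\varepsilon}\ge\tfrac12(\varepsilon W+ff^*).$$

Since the $V_i$ fix $e$, the vector $z=(1-N)(\psi_u\otimes e)$ is within $2\varepsilon$ of $e^{-\pi u}f$. Using $\varepsilon\le e^{-2\pi u}$ and $W\ge1$, we get

$$zz^*\le2e^{-2\pi u}ff^*+8\varepsilon^2\le16e^{-2\pi u}(W-NWN^*).$$

Conjugating by $\Lambda=(1-N)^{-1}$ gives

$$(\psi_u\otimes e)(\psi_u\otimes e)^*\le16e^{-2\pi u}\,(\Lambda W+W\Lambda^*-W).\tag{12}$$

*A positive harmonic function.* Define

$$\Psi(\zeta)=\operatorname{Tr}_{\mathfrak m}\langle\psi|(1-N(\zeta))^{-1}|\psi\rangle.$$

On the strip, $\|N(\zeta)\|\le1/(1+\varepsilon)$. So $\Psi$ is bounded and analytic there, with $\operatorname{Re}\Psi\ge0$.

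Take the trace of (12) against $|\psi_u\rangle\langle\psi_u|\otimes W^{-1}$. Since $\langle e,W^{-1}e\rangle\ge1/a$, this gives

$$\operatorname{Re}\Psi(iu)\ge\frac{e^{2\pi u}}{32a}\qquad(u\in\mathcal U).$$

The Lipschitz constant of $u\mapsto\Psi(iu)$ is bounded in terms of $d$, $\varepsilon$ and $\|H\|$. Also $a\le\Theta$. So for a fine grid, the same bound holds on all of $[0,\Theta/2]$ with $64$ in place of $32$.

On the other hand, $(1-N)^{-1}=1+(1-N)^{-1}N$. Together with (8), this gives

$$|\Psi(\tfrac14)|\le d\big(1+\|K(\tfrac14)\psi\|/\varepsilon\big)\le2d$$

for large $m$. The Poisson formula for the strip now yields

$$2d\ge\operatorname{Re}\Psi(\tfrac14)\ge\int_0^{\Theta/2}\frac{\operatorname{Re}\Psi(iu)}{\cosh2\pi u}\,du\ge\frac{\Theta}{128a}.\qquad\square$$

### A.6 PROOF OF THEOREM 4

The program (11) is strictly feasible: take rapidly decreasing positive multiples of the identity. So its dual attains the value $S$. That is, there are positive operators $\Lambda_{k,u}$ on $\mathfrak h\otimes\mathfrak m$ and $P_k$ on $\mathfrak m$ with

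$$\sum_{k,u}\langle f_{k,u},\Lambda_{k,u}f_{k,u}\rangle=S$$

and

$$\begin{aligned}P_1+\sum_u\operatorname{Tr}_{\mathfrak h}\Lambda_{1,u}&=ee^*,\\P_{k+1}+\sum_u\operatorname{Tr}_{\mathfrak h}\Lambda_{k+1,u}&=V_k^*P_kV_k+\sum_u\operatorname{Tr}_{\mathfrak h}G_k^*\Lambda_{k,u}G_k\qquad(k<r).\end{aligned}\tag{13}$$

Take $n=3md|\mathcal U|$. Split the operators of round $k$ into rank-one terms $g_{k,i}g_{k,i}^*$ for $1\le i\le n$. Let $u_{k,i}$ be the grid point to which term $i$ belongs.

**Ideal steering.** Work in $Q\otimes\mathbb C^n\otimes\mathfrak m$, using the multiplicity indices $1,\dots,n$. Start from $w_0=|0\rangle|1\rangle\otimes e$.

Two vectors with the same reduced operator on $\mathfrak m$ differ by a unitary on $Q\otimes\mathbb C^n$. By (13) and induction, there are therefore unitaries $U_k^\circ$ such that

$$U_k^\circ w_{k-1}=\sum_ig_{k,i}\otimes|i\rangle+|0\rangle\otimes(\text{a purification of }P_k),\qquad w_k=(V_k^*\oplus G_k^*)U_k^\circ w_{k-1}.$$

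**Conserving energy.** Consider the sectors of total energy $E\delta$ with $4m\le E\le m^2+8m$. Within each, the multiplicity indices $1,\dots,n$ span a copy of $Q\otimes\mathbb C^n$. Let $\tilde U_k$ act as $U_k^\circ$ on each copy, and as the identity elsewhere.

Let $\chi$ be the uniform superposition of the ladder levels $4m\le\nu<m^2+4m$. For $8m\le E<m^2+4m$, the component of $w\otimes\chi$ in sector $E$ is $w/m$. The remaining sectors carry squared norm $4\|w\|^2/m$. Hence

$$\|\tilde U_k(w\otimes\chi)-(U_k^\circ w)\otimes\chi\|\le4m^{-1/2}\|w\|.\tag{14}$$

**Supplying the input.** Define

$$\alpha_{k,i}=e^{\pi u_{k,i}}\,\overline{\langle g_{k,i},f_{k,u_{k,i}}\rangle},\qquad\xi_k=\sum_i\alpha_{k,i}\,\psi_{u_{k,i}}\otimes|i\rangle.$$

Then $\sum_{k,i}|\alpha_{k,i}|^2e^{-2\pi u_{k,i}}=S$. In particular, $\sum_k\|\xi_k\|\le\sqrt{rS/\varepsilon}$.

Take $\xi=b\sum_E|0,E,0\rangle$, summed over $4m\le E\le m^2+8m$, with $b$ large. The span of these basis vectors serves as a reservoir. Neither $K_0$ nor $\tilde U_k$ changes it.

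In each sector, a unitary within $O(1/b)$ of the identity can replace the non-reservoir part of the current vector by any prescribed bounded vector. It does so by adjusting the reservoir amplitude. Let $U_k$ be $\tilde U_k$ followed by such unitaries, chosen so that the non-reservoir part entering the $k$th lossy step is exactly $\xi_k\otimes\chi$. These $U_k$ form a program.

**The loss.** The $U_k$ commute with $\Gamma$. On the energies involved, $\Gamma-\hat H\to0$ uniformly as $m\to\infty$. For large $m$, (8) and the bound on $\ell$ therefore give

$$\operatorname{Loss}(\xi)=\sum_{k,i}|\alpha_{k,i}|^2\big(\ell(u_{k,i})+o(1)\big)\lesssim S.$$

**The error.** Propagate the unit vector $v_0=w_0\otimes\chi$ by

$$v_k=(V_k^*\oplus G_k^*)U_kv_{k-1}.$$

The memory factor of $v_0$ is $e$, and $V_ke=e$. Telescoping thus gives

$$\|\xi-\hat\xi\|\ge\Big|\sum_k\big\langle U_kv_{k-1},\,\big((1-G_kK)(\xi_k\otimes e)\big)\otimes\chi\big\rangle\Big|.$$

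Replacing each $U_kv_{k-1}$ by $(U_k^\circ w_{k-1})\otimes\chi$ makes the sum exactly $S$. By (14), and for large $b$, these replacements change the sum by

$$O\big(rm^{-1/2}\sqrt{rS/\varepsilon}\big).$$

Lemma 8 gives $S\ge1$, so this change is at most $S/2$ once $m$ is large in terms of $r$ and $\varepsilon$. Therefore $\|\xi-\hat\xi\|^2\ge S^2/4$. Using Lemma 8 again, there is an absolute $c>0$ with

$$\|\xi-\hat\xi\|^2>c\,\frac\Theta d\,\operatorname{Loss}(\xi).\tag{15}$$

**One process for all chains.** The parameters $m$, $\mathcal U$ and $n$ were chosen in that order, independently of the tuple $(G_k,V_k)$. For a fixed program and a fixed $\xi$, inequality (15) is an open condition on the tuple. The tuples satisfying (9) form a compact set. So finitely many programs suffice for all tuples, and we take them as $\mathcal C$.

Since $\Theta/d\gtrsim\log T/M^6$, combining (15) with (10) for small $s$ proves the theorem for both $\rho_+$ and $\rho_-$. □

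### A.7 PROOF OF THEOREM 1

Theorem 2 with $\beta=\frac12$ gives the upper bound, because $\log(TM)/M\le1+\log T/M$. Letting $M/\log T\to\infty$ and then $\beta\to0$ gives $\limsup C(T,M)\le\frac12$.

For the bound $C(T,M)\ge\frac12$, discard a qubit with prior $\operatorname{diag}(1-p,p)$. Calibration on the prior forces every branch to output the prior. The input $|0\rangle\langle0|$ then has infidelity $1-\sqrt{1-p}$ and loss $-\log(1-p)$. Their ratio tends to $\frac12$ as $p\to0$.

Finally, take the process of Theorem 4 for a one-dimensional register, and a $C$-calibrated chain with $M$ seed values. Applying (1) to single steps shows that every branch of positive probability is exact. Some branch has probability at least $1/M$. Theorem 4 applied to that branch gives $C\ge c\log T/M$. Together with $C\ge\frac12$, this proves the lower bound. □
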